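# The Optimal Inference-Time Scaling of Terminal Velocity Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2025) bound the squared 2-Wasserstein error of a one-step Terminal Velocity Matching (TVM) model by its training loss. For a network with Lipschitz constant $L$, the known bounds multiply the loss by a factor of order $e^{2L}$. We extend the theorem to $n$ function evaluations (NFEs) and determine the optimal exponent, which is $2L/n$. Deterministic sampling attains it when the whole network is Lipschitz. When only the instantaneous velocity is Lipschitz, as in the original theorem, re-noising attains it in a combined Wasserstein and KL bound. Both results are dimension-free and hold for all data with finite second moment. Conversely, for every fixed $n$, no $n$-NFE algorithm achieves a smaller exponent, even on well-conditioned Gaussian data. The critical training loss for $n$-step generation is therefore $e^{-2L/n+o(L)}$.

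## 1 Introduction

*How much training error can one more network evaluation make up for?* Models that learn transitions between two noise levels can be sampled with any number of steps, and extra steps help in practice. On ImageNet-256, one TVM model improves from 4.58 FID at 1 NFE to 1.99 FID at 4 NFEs (Zhou et al., 2025).

The main theorem of that paper concerns a single jump. It bounds the squared 2-Wasserstein error by a weighted integral of the loss, with a weight exponential in the Lipschitz constant $L$ of the learned velocity. Boffi et al. (2025) obtain the factor $4e^{1+2L}$ for the same type of objective. These results certify a model only once its loss is of order $e^{-2L}$, and they do not say what a second evaluation is worth.

We show that $n$ evaluations replace $e^{2L}$ by its $n$-th root, up to a factor that is polynomial in $L$ for fixed $n$ (Theorem 1). The network and the objective are unchanged, and $n=1$ recovers the one-step bound. With re-noising and about $L$ evaluations, no exponential factor remains.

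Our main technical result is that the $n$-th root is optimal among all algorithms (Theorem 2). The competing sampler may choose its inputs and times adaptively, inject noise, and process the answers in any way. To our knowledge, this is the first matching pair of bounds relating the loss of a flow map model to its NFE budget.

## 2 Preliminaries: Terminal Velocity Matching

Let $p_0$ be a law on $\mathbb R^d$ with finite second moment. Draw $x_0\sim p_0$ and $x_1\sim\mathcal N(0,I)$ independently. Let $p_s$ be the law of $x_s=(1-s)x_0+sx_1$, and let $u(x,s)=\mathbb E[x_1-x_0\mid x_s=x]$.

A *network* is a measurable map $F_\theta(x,t,s)$, defined for $0\le s\le t\le1$. Its displacement and instantaneous velocity are
$$f_\theta(x,t,s)=(s-t)F_\theta(x,t,s),\qquad u_\theta(x,t)=F_\theta(x,t,t).$$
We require $f_\theta$ to be absolutely continuous in $s$, with derivative $u_\theta$ at $s=t$. The *excess loss* is
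$$\bar{\mathcal L}^{t,s}=\mathbb E_{x\sim p_t}\big\|\partial_sf_\theta(x,t,s)-u_\theta(x+f_\theta(x,t,s),s)\big\|^2+\mathbb E_{x\sim p_s}\|u_\theta(x,s)-u(x,s)\|^2 .$$
This is the TVM objective minus the irreducible variance of Flow Matching, so it absorbs the constant $C$ of the original theorem. We write
$$\varepsilon^2=\sup_{0<t\le1}\int_0^t\bar{\mathcal L}^{t,s}\,ds .$$

We consider two conditions.

① Each $u_\theta(\cdot,s)$ is $L(s)$-Lipschitz, with $L(\cdot)$ positive and integrable.

② Each $F_\theta(\cdot,t,s)$ is $L$-Lipschitz.

Condition ① is the hypothesis of Zhou et al. Condition ② is what a Lipschitz architecture supplies, and it implies ① with $L(s)=L$.

Let $W_{2,R}$ be the 2-Wasserstein distance for the truncated metric $\min(\|x-y\|,R)$. If $p_0$ is supported in a closed convex set of diameter $R$, projecting the samples onto that set turns a bound on $W_{2,R}$ into the same bound on $W_2$.

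## 3 Few-Step Terminal Velocity Matching

The one-step bound lets an error grow over the whole time interval. A shorter jump gives it less time to grow. The remaining task is to combine the errors of several jumps without restoring the full exponential.

**Sampling.** Start from $x^0\sim p_t$, where $t\in(0,1]$; generation from noise is the case $t=1$. Jump $k$ goes from time $t_{k-1}$ to time $s_k$, with $t_0=t$ and $s_n=0$. For $1\le k<n$, it is followed by re-noising to a time $t_k\ge s_k$:
$$x^k=c_k\big(x^{k-1}+f_\theta(x^{k-1},t_{k-1},s_k)\big)+\sqrt{t_k^2-c_k^2s_k^2}\;\xi_k,\qquad c_k=\frac{1-t_k}{1-s_k}. \tag{1}$$
The $\xi_k$ are independent standard Gaussians. The output is $x^{n-1}+f_\theta(x^{n-1},t_{n-1},0)$, and we call its law $\hat p_n$. The loss relevant to this sampler is
$$\mathcal E=\sum_{k=1}^n\int_{s_k}^{t_{k-1}}\bar{\mathcal L}^{t_{k-1},s}\,ds\ \le\ n\varepsilon^2 .$$

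**Two schedules.** The *deterministic* schedule $s_k=t_k=t(1-k/n)$ gives the sampler of Zhou et al. For the *overlapping* schedule, put
$$\Lambda=\int_0^tL(r)\,dr,\qquad \Gamma(s)=\frac st+\int_0^sL(r)\,dr,$$
and define the times by
$$\Gamma(s_k)=(1-k/n)\Lambda,\qquad \Gamma(t_k)=(1-k/n)\Lambda+1.$$
Let $B=\max\{1,\max_{1\le k<n}(t_k-s_k)^{-2}\}$. If $L(s)\le L$, then $B\le(L+1/t)^2$ for every $n$.

**Theorem 1 (Few-step Wasserstein bound).** *Let $n\ge1$ and $R>0$.*

*(i) Under ②, the deterministic schedule satisfies*
$$W_2^2(\hat p_n,p_0)\le 2(1+L/n)^{2n-2}\,e^{2L/n}\,\mathcal E .$$

*(ii) Under ① alone, use the overlapping schedule and set $\delta_n=15B\,e^{2\Lambda/n}\mathcal E$. There is a law $\tilde p$, equal to $\hat p_1$ when $n=1$, such that*
$$W_2^2(\tilde p,p_0)+\mathrm{KL}(\tilde p\,\|\,\hat p_n)\le\delta_n .$$
*Consequently, $W_{2,R}^2(\hat p_n,p_0)\le\delta_n+R^2\sqrt{\delta_n/2}$.*

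*(iii) In the setting of (ii), suppose that $p_0$ satisfies the Poincaré inequality $\mathrm{Var}_{p_0}g\le C_P\,\mathbb E_{p_0}\|\nabla g\|^2$ for smooth $g$. Then*
$$W_{2,R}^2(\hat p_n,p_0)\le(10+36C_P+2R^2)\,\delta_n .$$

The proof is in Appendix A.2. For $t=1$, $L(s)\le L$ and $n=\lceil L\rceil$, it gives $\delta_n=O((1+L)^2\mathcal E)$.

## 4 Limits of Inference-Time Scaling

An *$n$-NFE sampler* is any randomized algorithm that evaluates $F_\theta$ exactly at $n$ adaptively chosen triples $(x,t,s)$ and returns a point $\hat x$. It knows $d$, $L$ and $n$, and has no other access to the network or the data.

**Theorem 2 (Optimality among all samplers).** *Fix $n\ge1$ and $0<\kappa<1/n$. There is $c>0$ such that, for each large integer $L$, the following holds in some dimension $d=\Theta(L^{12})$. For every $n$-NFE sampler, there are*

- *a centered Gaussian $p_0$ with covariance between $I$ and $2I$, and*
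- *a network satisfying ② with $\varepsilon^2\le e^{-2\kappa L}$,*

*such that every coupling of $\hat x$ with $x_0\sim p_0$ has*
$$\mathbb P\big(\|\hat x-x_0\|\ge c\sqrt d\big)\ge1-o(1).$$
*The $o(1)$ tends to zero as $L\to\infty$, uniformly over samplers.*

**Corollary 3 (The exact exponent).** *Fix $n\ge1$ and let $L\to\infty$.*

*(a) Let $A_n(L)$ be the infimum of the constants $A$ for which some $n$-NFE sampler guarantees $W_2^2\le A\varepsilon^2$ for all dimensions, data laws and networks satisfying ②. Then*
$$A_n(L)=e^{2L/n+o(L)} .$$

*(b) Assume either ②, or ① with $L(s)=L$, and assume $\varepsilon^2\le e^{-2\kappa L}$. The minimax $W_{2,1}$ error of $n$-NFE samplers tends to $0$ if $\kappa>1/n$, and to its largest possible value $1$ if $\kappa<1/n$.*

**Proof idea.** We build a low-loss network whose long jumps stop following the data after a time slightly larger than $\kappa$. A tiny terminal velocity error moves some auxiliary coordinates into a set that training almost never visits. A cascade of scales amplifies this displacement at rate $(1-o(1))L$, until it can switch off the velocity of the remaining coordinates.

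The sampler is left with $n$ short jumps, which miss some interval of noise levels. For a randomly rotated Gaussian, its output variance is essentially a sum of squares of algebraic functions of the eigenvalue $\lambda$. The missed noise levels correspond to negative values of $\lambda$ at which all these functions are real. A sum of their squares cannot equal $\lambda$ there.

**The one-step weight.** The appendix of Zhou et al. arrives at the weight $\exp(\int_0^sL)$. Theorem 2 with $n=1$ shows that this exponent must be doubled. Their theorem statement leaves the weight unspecified and is unaffected.

**Why the cases of Theorem 1 differ.** Under ① alone, deterministic sampling can fail at loss $e^{-2\kappa L}$ for every $\kappa<1$, however many steps it takes. Also, the Poincaré assumption cannot be dropped from (iii). Appendix A.6 proves both facts.

**Scope.** Like the original theorem, our results concern the unguided population objective. The lower bound is a worst-case statement about Lipschitz maps that are piecewise continuous in time. We prove optimality for each fixed $n$, and not for budgets that grow with $L$.

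## 5 Connection to Prior Works

**One-step bounds.** Our estimate for a single jump is the Grönwall argument of Albergo and Vanden-Eijnden (2023) and Benton et al. (2024), as applied to flow maps by Boffi et al. (2025) and Zhou et al. (2025). Corollary 3 shows that its exponent $2L$ cannot be lowered with one evaluation under these hypotheses. Part (i) of Theorem 1 combines it with the classical telescoping of local errors.

**Re-noising.** Update (1) is a form of the $\gamma$-sampling of Kim et al. (2024). Chen et al. (2023) avoid exponential error growth by alternating ODE segments of length about $1/L$ with Langevin correctors. Jain et al. (2025) analyze re-noised consistency models with the KL chain rule. We use both ideas in part (ii). Our contribution is the dependence on the TVM loss at every budget $n$, together with its optimality.

**Query lower bounds.** Chewi et al. (2023) use randomly rotated Gaussians to reduce adaptive samplers to Krylov methods, and Lemma 3 follows this strategy. Xun and Price (2026) prove a $\tilde\Omega(\sqrt d)$ lower bound for score queries. Neither oracle provides finite-time transitions. One exact transition would already produce a perfect sample, so we must also show how little a small TVM loss guarantees about long jumps.

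## 6 Related Works

**Guarantees for few-step models.** Lyu et al. (2023) and Spagnoletti et al. (2026) bound the error of iterated consistency models. Li et al. (2026) give grid-independent estimates for flow map rollouts. Yakovlev (2026) proves statistical rates for self-distilled one-step generators.

**Errors that training does not see.** Li et al. (2024) and Y. Zhou (2026) show that a small $L^2$ score error alone does not control ODE samplers. Our construction also uses fine oscillations and sets of small probability. It must additionally respect a prescribed Lipschitz constant and reach the full Grönwall rate.

## 7 Conclusion

The one-step guarantee for TVM is the first case of a sharp law: $n$ evaluations divide its Lipschitz exponent by $n$, and no sampler does better. The optimal trade-off when $n$ grows with $L$ remains open.

## A Theorems and Derivations

### A.1 The Error of One Jump

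The pair $(p_s,u)$ solves the continuity equation, and $\int_0^1\mathbb E_{p_s}\|u\|^2ds\le\mathbb E\|x_1-x_0\|^2<\infty$. For such a pair, the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1) provides a random absolutely continuous path $Y$ with $Y_s\sim p_s$ for all $s$ and $\dot Y_s=u(Y_s,s)$ almost everywhere.

**Lemma 1.** *Under ①, for $s<t$,*
$$\mathbb E\|Y_t+f_\theta(Y_t,t,s)-Y_s\|^2\le2(t-s)\,e^{2\int_s^tL}\int_s^t\bar{\mathcal L}^{t,r}\,dr .$$

*Proof.* Put $X_r=Y_t+f_\theta(Y_t,t,r)$ and
$$g_r=\|\dot X_r-u_\theta(X_r,r)\|+\|u_\theta(Y_r,r)-u(Y_r,r)\|.$$
Then $X_t=Y_t$ and $\|\dot X_r-\dot Y_r\|\le L(r)\|X_r-Y_r\|+g_r$. Grönwall's inequality gives $\|X_s-Y_s\|\le e^{\int_s^tL}\int_s^tg_r\,dr$. Apply Cauchy–Schwarz and $\mathbb Eg_r^2\le2\bar{\mathcal L}^{t,r}$. ∎

### A.2 Main Theorem

Let $e_k$ be the left side of Lemma 1 for the jump $t_{k-1}\to s_k$.

*Proof of (i).* Each jump has length at most $1/n$. It is therefore a $(1+L/n)$-Lipschitz map, and $\sum_ke_k\le\frac2ne^{2L/n}\mathcal E$. Start the sampler at $Y_t$ and write $x^n$ for its output. Then
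$$\|x^k-Y_{t_k}\|_{L^2}\le(1+L/n)\|x^{k-1}-Y_{t_{k-1}}\|_{L^2}+\sqrt{e_k}.$$
Iterating gives $W_2^2(\hat p_n,p_0)\le(1+L/n)^{2n-2}\,n\sum_ke_k$. ∎

*Proof of (ii).* Over each jump, $\int L\le\Gamma(t_{k-1})-\Gamma(s_k)=1+\Lambda/n$. Since $2e^2<15$, Lemma 1 gives $B\sum_ke_k\le\delta_n$.

Let $q_k$ be the law of $x^k$. For $1\le k<n$, let $\nu_k^2=t_k^2-c_k^2s_k^2$. As $c_k\le1$, we have $\nu_k^2\ge(t_k-s_k)^2\ge1/B$. The pair $(Y_{t_{k-1}},\,c_kY_{s_k}+\nu_k\xi_k)$ has marginals $p_{t_{k-1}}$ and $p_{t_k}$. Compare it with $(x^{k-1},x^k)$. Data processing, the chain rule, convexity of KL and the formula for two Gaussians of equal covariance give
$$\mathrm{KL}(p_{t_k}\|q_k)\le\mathrm{KL}(p_{t_{k-1}}\|q_{k-1})+\frac{c_k^2e_k}{2\nu_k^2}.$$
Write $p=p_{t_{n-1}}$, $q=q_{n-1}$ and $\mathcal K=\mathrm{KL}(p\|q)$. Since $q_0=p_t$, summing yields
$$e_n+\mathcal K\le\delta_n. \tag{2}$$

Let $T(x)=x+f_\theta(x,t_{n-1},0)$ and $\tilde p=T_\#p$. Then $W_2^2(\tilde p,p_0)\le e_n$. Since $\hat p_n=T_\#q$, we also have $\mathrm{KL}(\tilde p\|\hat p_n)\le\mathcal K$. This proves the first claim.

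For any three laws, gluing optimal couplings gives
$$W_{2,R}^2(\mu_1,\mu_3)\le R^2\,\mathrm{TV}(\mu_1,\mu_2)+W_2^2(\mu_2,\mu_3). \tag{3}$$
The second claim follows from (3) and Pinsker's inequality. ∎

*Proof of (iii).* Let $\varrho=dq/dp$, so that $\int(\sqrt\varrho-1)^2dp\le\mathcal K$. Define
$$\gamma=\int(\varrho-4)_+\,dp,\qquad \varrho'=\min(\varrho,4)+\gamma .$$
Then $q'=\varrho'p$ is a probability law and $\varrho'\le5$. We have $(\varrho-4)_+\le\frac43(\sqrt\varrho-1)^2$ and $|\min(\varrho,4)-1|\le3|\sqrt\varrho-1|$. Hence
$$\mathrm{TV}(q,q')\le\gamma\le\tfrac43\mathcal K,\qquad \chi^2(q'\|p)=\mathrm{Var}_p\min(\varrho,4)\le9\mathcal K .$$

Reweight the law of $Y$ by $\varrho'(Y_{t_{n-1}})$ and call the new marginals $p_s'$. Then $W_2^2(T_\#q',p_0')\le5e_n$, and $\chi^2(p_s'\|p_s)\le9\mathcal K$ by data processing.

Liu (2020) proves that a law $\mu$ with smooth positive density and Poincaré constant $C$ satisfies $W_2^2(\mu',\mu)\le2C\chi^2(\mu'\|\mu)$ for all $\mu'$. Apply this to $p_s$, whose Poincaré constant is at most $(1-s)^2C_P+s^2$, and let $s\downarrow0$. This gives $W_2^2(p_0',p_0)\le18C_P\mathcal K$. By (3) and the triangle inequality,
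$$W_{2,R}^2(\hat p_n,p_0)\le\tfrac43R^2\mathcal K+10e_n+36C_P\mathcal K .$$
Now use (2). ∎

### A.3 Short Jumps Cannot Sample a Gaussian

Define
$$v_s(\lambda)=(1-s)^2\lambda+s^2,\qquad a_s(\lambda)=\frac{s-(1-s)\lambda}{v_s(\lambda)} .$$
For data $\mathcal N(0,\Sigma)$, the true velocity is $a_s(\Sigma)y$. The true transition from $t$ to $s$ is multiplication by $\sqrt{v_s/v_t}\,(\Sigma)$.

Fix $0<\Delta<1/n$. A *short multiplier* is a function
$$G=c_0+c_1\sqrt{v_s/v_t}+c_2a_t,$$
where $c_0,c_1,c_2\in\mathbb R$, $0\le s\le t\le1$ and $t-s\le\Delta$. Let $\mathcal V$ be the set of functions
$$V=\sum_{l=1}^{n+1}P_l(G_1,\dots,G_n)^2,$$
where the $G_i$ are short multipliers and the $P_l$ are real polynomials of degree at most one in each variable. The coefficients are not bounded.

Put $M=2^n(2n+1)+1$ and fix distinct $\lambda_1,\dots,\lambda_M\in[1,2]$. The next lemma uses a rigidity property of algebraic functions, in the spirit of Roytwarf and Yomdin (1997).

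**Lemma 2.** $\ \inf_{V\in\mathcal V}\max_{e\le M}|V(\lambda_e)-\lambda_e|>0$.

*Proof.* Suppose that $H_j(\lambda)=V_j(\lambda)-\lambda$ tends to zero at every $\lambda_e$, with $V_j\in\mathcal V$. Pass to a subsequence along which the $n$ time intervals $[s_i,t_i]$ converge. Their total length is at most $n\Delta<1$. So some nondegenerate closed interval $I\subset(0,1)$ avoids all of them for large $j$. Set
$$U=\{-r^2/(1-r)^2:r\in I\},\qquad \Omega=\{\operatorname{Im}\lambda>0\}\cup(0,\infty)\cup U .$$

*Positivity on $U$.* For $s\notin I$, the function $v_s$ maps $\Omega$ into the closed upper half-plane minus the origin. Use the square root that is continuous there and positive on $(0,\infty)$. This extends each $G_i$, and hence $H_j$, continuously to $\Omega$.

At $\lambda=-r^2/(1-r)^2$, the number $v_s(\lambda)$ has the sign of $s-r$. The times $s_i$ and $t_i$ lie on the same side of $I$, so $\sqrt{v_{s_i}}/\sqrt{v_{t_i}}$ is real on $U$. Thus $V_j\ge0$ there, and
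$$H_j(\lambda)\ge|\lambda|\qquad\text{for }\lambda\in U. \tag{4}$$

*An equation of bounded degree.* Let $\omega_i=\sqrt{v_{s_i}}\sqrt{v_{t_i}}$ and $T=\prod_iv_{t_i}^2$. Each $v_{t_i}G_i$ is affine in $(\lambda,\omega_i)$. Hence $TH_j=S(\lambda,\omega_1,\dots,\omega_n)$ for a polynomial $S$ of degree at most $2n+1$. Consider
$$Q_j(\lambda,w)=\prod_{\epsilon\in\{\pm1\}^n}\big(T(\lambda)w-S(\lambda,\epsilon_1\omega_1,\dots,\epsilon_n\omega_n)\big).$$
This product is even in each $\omega_i$, and $\omega_i^2=v_{s_i}v_{t_i}$. It is therefore a polynomial in $(\lambda,w)$ of degree less than $M$. It is nonzero, since its leading coefficient in $w$ is $T^{2^n}$. It satisfies $Q_j(\lambda,H_j(\lambda))=0$ on $\Omega$.

*Passing to the limit.* Normalize the coefficient vector of $Q_j$ to unit length and extract a limit $Q\ne0$. Write
$$Q=w^k\big(q(\lambda)+w\tilde Q(\lambda,w)\big),\qquad q\ne0.$$
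Since $\deg q<M$, some $\lambda_e$ is not a zero of $q$. Join it to a point $\lambda_*\in U$ by a compact path in $\Omega$ that avoids the zeros of $q$.

For sufficiently small $\delta\in(0,|\lambda_*|)$, the polynomial $Q$ has no zero with $\lambda$ on the path and $|w|=\delta$. By uniform convergence, neither has $Q_j$ for large $j$. So $|H_j|\ne\delta$ along the path. But $|H_j(\lambda_e)|<\delta$ for large $j$, while $|H_j(\lambda_*)|>\delta$ by (4). This contradicts the continuity of $H_j$. ∎

Let $D$ be the diagonal matrix in which each $\lambda_e$ appears $m$ times. For an orthogonal matrix $O$, put $\Sigma=ODO^\top$.

**Lemma 3.** *There is $\eta=\eta(n,\Delta)>0$ with the following property. Suppose that an algorithm adaptively chooses $n$ vectors $y_i$ and short multipliers $G_i$, receives $G_i(\Sigma)y_i$, and outputs $\hat y$. Then, for some $O$, every coupling with $y\sim\mathcal N(0,\Sigma)$ has $\|\hat y-y\|\ge\eta\sqrt m$ with probability $1-o(1)$ as $m\to\infty$, uniformly over algorithms.*

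*Proof.* Draw $O$ from Haar measure and reveal it only as needed. A query is answered by applying $O^\top$, then $G_i(D)$, then $O$. Suppose $O$ has so far been revealed on a subspace $S$. By invariance of Haar measure, its restriction $S^\perp\to(OS)^\perp$ is conditionally a uniformly random isometry.

We can therefore generate $O^\top y_i$ as follows. The component of $y_i$ in $OS$ has a known preimage in $S$. The other component is sent, with its length preserved, along the projection onto $S^\perp$ of a fresh standard Gaussian $g_i$. In particular, $O^\top y_i\in S+\mathbb Rg_i$. Completing the answer enlarges $S$ by the vectors $O^\top y_i$ and $G_i(D)O^\top y_i$.

Generate $O^\top\hat y$ in the same way, using $g_{n+1}$. By induction,
$$O^\top\hat y=\sum_{l=1}^{n+1}P_l\big(G_1(D),\dots,G_n(D)\big)\,g_l ,$$
where the $P_l$ are real and have degree at most one in each variable. The $P_l$ and $G_i$ may depend on the $g_l$, but the $g_l$ are independent standard Gaussians.

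Restrict $g_1,\dots,g_{n+1}$ to each of the $M$ eigenspaces of $D$. With probability $1-o(1)$, all $M$ Gram matrices lie between $(1-\eta)mI$ and $(1+\eta)mI$. This event controls all coefficient choices at once. On it, there is $V\in\mathcal V$ such that
$$(1-\eta)mV(\lambda_e)\le\|\Pi_e\hat y\|^2\le(1+\eta)mV(\lambda_e)\qquad\text{for all }e,$$
where $\Pi_e$ projects onto the $\lambda_e$-eigenspace of $\Sigma$.

Define the 1-Lipschitz function $\Psi(y)=\max_e\big|\|\Pi_ey\|-\sqrt{m\lambda_e}\big|$. On the same event, $\Psi(\hat y)\le2\eta\sqrt m$ would imply $\max_e|V(\lambda_e)-\lambda_e|\le C\eta$ for an absolute constant $C$. Lemma 2 excludes this for small $\eta$.

Thus $\Psi(\hat y)>2\eta\sqrt m$ with probability $1-o(1)$. By averaging, this also holds for some fixed $O$. The law of large numbers gives $\Psi(y)\le\eta\sqrt m$ with probability $1-o(1)$, and the claim follows. ∎

### A.4 A Low-Loss Network Without Long Jumps

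**Lemma 4.** *Let $0<\kappa<\Delta$, let $L$ be a large integer, and take $m=L^{12}$. There is $d'\le L^{12}$ such that, for every $O$, the law $p_0=\mathcal N(0,\Sigma)\otimes\mathcal N(0,I_{d'})$ of $x=(y,z)$ admits a network with these properties:*

1. *It satisfies ②.*
2. *The $z$-component of $F_\theta(x,t,s)$ does not depend on $O$. The $y$-component is $G(\Sigma)y$, for a short multiplier $G$ determined by $(x,t,s)$ alone.*
3. *Its loss satisfies $\varepsilon^2\le e^{-2\kappa L}$.*

*Proof.* Fix $\kappa<\kappa'<\Delta$. All estimates are for sufficiently large $L$. Set
$$K=L-\sqrt L,\qquad K'=K\Big(1-\frac7L\Big),\qquad N=\Big\lfloor\frac{K'}{3+\log L}\Big\rfloor,\qquad J=\Big\lceil\frac{\kappa'L}{\log L}\Big\rceil,$$
and let $r_j=L^{j-J+7}$. Then
$$3+\log L\le K'/N\le4+\log L,\qquad (J+1)/N<\Delta,\qquad r_1\le L^8e^{-\kappa'L}.$$
For $\lambda\in[1,2]$ we have $v_s(\lambda)\in[1/2,2]$ and $|a_s(\lambda)|\le4$. Put $\sigma_s=\sqrt{v_s(1)}$ and $\zeta=z/\sigma_s$. Under $p_s$, the vector $\zeta$ is standard Gaussian.

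**Step 1: detectors at each scale.** Take the triangle wave of period 4 that equals $x$ on $[-1,1]$ and $2-x$ on $[1,3]$. Let $\vartheta(x)$ be its average over $[x-1/L,x+1/L]$. Then $\vartheta$ is odd, $|\vartheta|\le1$, $|\vartheta'|\le1$, and $\vartheta'$ is $L$-Lipschitz. Also $|\vartheta'|=1$ except within $1/L$ of an odd integer.

Every centered Gaussian gives this exceptional set probability at most $4/L$. To see this, compare $[k-1/L,k+1/L]$ with $[k-1,k-1/L]$ for each positive odd $k$, and use monotonicity of the density.

Let $\zeta$ consist of blocks $\zeta_{i,j}\in\mathbb R^b$, where $b=L^{10}$, $1\le i\le N$ and $1\le j\le J$. Thus $d'=NJb\le L^{12}$. The blocks with a common index $i$ form *chain $i$*. With $\ell_j=r_j/L^2$, define
$$\phi_j(\xi)=\frac{\ell_j}{\sqrt b}\sum_{l=1}^b\vartheta(\xi_l/\ell_j),\qquad h_{i,j}=\phi_j(\zeta_{i,j})-r_{j-1}.$$
These functions satisfy
$$\|\nabla\phi_j\|\le1,\qquad \operatorname{Lip}(\nabla\phi_j)\le\frac1{L^2r_j}. \tag{5}$$

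Call $x$ *typical at time $s$* if $\|y\|\le L^7/2$ and every block satisfies
$$|\phi_j(\zeta_{i,j})|\le r_{j-1},\qquad \|\nabla\phi_j(\zeta_{i,j})\|^2\ge1-5/L .$$
By Hoeffding's inequality, the two block conditions fail with probability at most $2e^{-L^2/2}$ and $e^{-2b/L^2}$, respectively. A union bound and the Gaussian tail of $\|y\|$ give
$$p_s(\text{not typical})\le e^{-L^2/3}. \tag{6}$$

**Step 2: the instantaneous velocity.** Divide time into periods $I_p=(1-p/N,\,1-(p-1)/N]$, for $1\le p\le N$. For $s\in I_p$, let $\alpha=1-(p-1)/N-s$ be the time elapsed in the period, and put
$$\rho_s=\max(1,e^{K'\alpha-3})\le3L.$$
Block $(i,j)$ is *active* in period $i+j-1$. Define a vector field $E_s(\zeta)$ whose component in an active block $(i,j)$ with $j\ge2$ is
$$K\min\big\{\max(h_{i,j-1},h_{i,j},0),\ r_{j-1}\rho_s\big\}\,\nabla\phi_j(\zeta_{i,j}). \tag{7}$$
All its other components are zero. For $s\in I_p$, define the switch
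$$\chi_s(\zeta)=\min\Big\{1,\ L^{-7}\max_{i\le p-J}(h_{i,J})_+\Big\},$$
where an empty maximum is zero. Set $E_0=0$ and $\chi_0=0$. With $\pi$ the projection onto the centered ball of radius $L^7$, let
$$u_\theta(x,s)=\Big(a_s(\Sigma)\big(y-\chi_s(\zeta)\pi(y)\big),\ \ a_s(1)z-\sigma_sE_s(\zeta)\Big).$$

The scalar factor in (7) is $K$-Lipschitz and at most $3Kr_j$. By (5), the expression (7) is $(K+1)$-Lipschitz in the coordinates of its chain. Each chain has at most one active block, so $E_s$ is $(K+1)$-Lipschitz, and so is $z\mapsto\sigma_sE_s(z/\sigma_s)$. The remaining terms of $u_\theta$ have Lipschitz constants bounded by an absolute constant. Hence $u_\theta(\cdot,s)$ is $L$-Lipschitz.

At a typical point every $h_{i,j}\le0$, so $u_\theta=u$ there.

**Step 3: the jumps.** Given $t$, let $i\ge1$ be the least integer with $1-(i-1)/N\le t$. Put $\tau=1-(i+J-1)/N$, so that $0\le t-\tau<\Delta$.

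Let $\bar E_s$ have the component
$$Kr_{j-1}\rho_s\,\nabla\phi_j(\zeta_{i,j}) \tag{8}$$
in the active block of chain $i$, now including $j=1$, and zero elsewhere. If there is no such block, $\bar E_s=0$. Let $X_s=(y_s,z_s)$ start from $X_t=x$ and solve, backwards in time,
$$\dot y_s=\mathbf 1_{s>\tau}\,a_s(\Sigma)y_s,\qquad \dot z_s=a_s(1)z_s-\sigma_s\bar E_s(z_s/\sigma_s).$$
By (5), the Lipschitz constant of this vector field is bounded by an absolute constant. The same is then true of $x\mapsto(X_s-x)/(s-t)$. Define
$$F_\theta(x,t,s)=\beta\,\frac{X_s-x}{s-t}+(1-\beta)\,u_\theta(x,t),\qquad \beta=\min\{1,(t-s)e^{L^2}\}.$$
This equals $u_\theta(x,t)$ at $s=t$ and is continuous in $s$ there. It is a convex combination of $L$-Lipschitz maps, which proves property 1.

We have $y_s=\sqrt{v_{\max(s,\tau)}/v_t}\,(\Sigma)\,y$. Also $\pi(y)$ is a multiple of $y$, with a factor that does not depend on $O$. This proves property 2.

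**Step 4: typical jumps follow $u_\theta$.** Let $x$ be typical at time $t$. In the coordinates $\zeta$, only chain $i$ moves, and each of its blocks moves only during its active period.

Block $(i,j)$ travels a distance at most $3Kr_j/N\le Lr_j$. By (5), its gradient $\nabla\phi_j$ changes by at most $1/L$, so $\|\nabla\phi_j\|^2\ge1-7/L$ throughout. During its active period we therefore have
$$\frac{dh_{i,j}}{d\alpha}\ge K'r_{j-1}\rho_s,\qquad h_{i,j}\big|_{\alpha=0}\ge-2r_{j-1}.$$
Integrating gives
$$h_{i,j}\ge r_{j-1}\rho_s\qquad\text{whenever }K'\alpha\ge3. \tag{9}$$
In particular, $h_{i,j}\ge Lr_{j-1}=r_j$ from the end of that period onwards.

Now let $j\ge2$. For $K'\alpha\le3$, the preceding block supplies $h_{i,j-1}\ge r_{j-1}=r_{j-1}\rho_s$. For $K'\alpha\ge3$, we have (9). So (7) equals (8) throughout the period. Every other chain keeps all its values $h\le0$, so (7) vanishes there.

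It also follows that $\chi_s=0$ for $s>\tau$ and $\chi_s=1$ for $0<s\le\tau$, because $r_J=L^7$. Moreover, $\|y_s\|\le2\|y\|\le L^7$, so $\pi(y_s)=y_s$. The only discrepancy between $\dot X_s$ and $u_\theta(X_s,s)$ is therefore the motion of block $(i,1)$. For almost every $s$,
$$\|\dot X_s-u_\theta(X_s,s)\|\le3Kr_1\le3L^9e^{-\kappa'L}. \tag{10}$$

**Step 5: the loss.** For every $x$, both residuals in $\bar{\mathcal L}^{t,s}$ have norm at most $C(L^8+\|x\|)$, with $C$ absolute. This includes the layer where $\beta<1$, since $(t-s)|\partial_s\beta|\le1$. That layer has length at most $e^{-L^2}$.

Outside the layer, use Step 2 and (10) at typical points. At the other points, use (6) and Cauchy–Schwarz. Uniformly in $t$, we obtain
$$\int_0^t\bar{\mathcal L}^{t,s}\,ds\le9L^{18}e^{-2\kappa'L}+\mathrm{poly}(L)\,e^{-L^2/6}\le e^{-2\kappa L}.$$
This is property 3. ∎

### A.5 Optimality

*Proof of Theorem 2.* Choose $\kappa<\Delta<1/n$ and use the networks of Lemma 4. By property 2, an $n$-NFE sampler can be simulated by an algorithm of the kind in Lemma 3. So for some $O$, its output is at distance at least $\eta\sqrt m$ from the data with probability $1-o(1)$, under every coupling. Since $Mm\le d\le(M+1)m$, we can take $c=\eta/\sqrt{M+1}$. ∎

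*Proof of Corollary 3.* Both network classes grow with $L$, so it suffices to prove the lower bounds for integer $L$. Theorem 1(i) gives $A_n(L)\le2n(1+L/n)^{2n-2}e^{2L/n}$. Theorem 2 gives $A_n(L)\ge e^{2\kappa L}$ for each $\kappa<1/n$ and large $L$. This proves (a).

If $\kappa>1/n$, then $\delta_n\le15n(L+1)^2e^{-2(\kappa-1/n)L}\to0$, and Theorem 1(ii) applies. If $\kappa<1/n$, Theorem 2 applies. This proves (b). ∎

### A.6 The Roles of Noise and of the Poincaré Inequality

**Deterministic steps do not suffice under ①.** Take the construction of Lemma 4 with $n=1$ and any $0<\kappa<1$. Add the motion (8) of block $(1,1)$ to $E_s$, and let $x+f_\theta$ be the exact flow of the resulting $u_\theta$.

This velocity is still $L$-Lipschitz. The terminal velocity error is zero, and the estimate of Step 5 bounds the Flow Matching error by $e^{-2\kappa L}$. Exact flows compose, so every deterministic schedule from $t=1$ has the same output.

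By Step 4, that output has $\phi_J(z_{1,J})\ge L^7$ with probability $1-o(1)$. The data have $\phi_J(z_{1,J})\le L^6$ with probability $1-o(1)$. Since $\phi_J$ is 1-Lipschitz, the $W_{2,1}$ error tends to 1.

**A linear bound under ① needs an assumption on the data.** Let $p^h$ be the mixture of $\mathcal N(\pm\mu,1)$ with weights proportional to $e^{\pm h}$. Its velocity is
$$a_s(1)x-\frac{s\mu}{v_s(1)}\tanh\Big(\frac{(1-s)\mu x}{v_s(1)}+h\Big),$$
which is $L$-Lipschitz for $L=1+\mu^2$. Take the exact flow map of $p^0$ as the network. It has $\varepsilon^2\le4\mu^2h^2$ for both data laws $p^0$ and $p^h$.

Let $h=e^{-\mu^2/4}$ with $\mu$ large. Then
$$p^h([1,\infty))-p^0((0,\infty))\ge\tfrac12\tanh h-e^{-(\mu-1)^2/2}\ge h/4,$$
so $W_{2,1}^2(p^h,p^0)\ge h/4$. A sampler sees the same network in both cases, so its squared error is at least $h/16$ in one of them.

Any bound $W_{2,1}^2\le A\varepsilon^2$ that is valid for all data therefore has $A\ge e^{\mu^2/4}/(64\mu^2)=e^{L/4-o(L)}$, whatever the number of evaluations. For $n>8$, this exceeds the factor $e^{2L/n+o(L)}$ that Theorem 1(iii) would give without the term $C_P$.
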